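# How deep can a strong dependency hide? Upper and lower bounds for the length of the shortest significant dependency rule

Claude

*Autonomous unpublished manuscript*

**Abstract** The Kingfisher algorithm searches for positive and negative dependency rules without limiting their length, because a strong dependency may be invisible in short rules. In this paper, we study how long it can stay invisible. Suppose that a data set of $n$ rows contains a rule of leverage at least $\delta$. For a fixed $\delta\le 1/8$ and a fixed significance level, we prove that the shortest significant rule has length $\Theta(\sqrt n)$ in the worst case, with both Fisher's exact test and the $\chi^2$-measure. Stricter thresholds separate the two measures. For the requirement $\chi^2\ge\sigma$, the worst-case length is $\Theta(\sqrt{\sigma n/\delta}+\sigma/\delta^2)$, provided that $\delta\le c_0$ and $1\le\sigma\le c_0\delta\sqrt n$ for an absolute constant $c_0$. For the requirement $p_F\le e^{-\sigma}$, with a fixed $\delta\le1/32$ and $1\le\sigma\le n^{1/11}$, it is $\sigma^{5/6}\sqrt n$ up to a logarithmic factor. Both negative rules and freely chosen consequents are needed for the square-root bound. Without the former, the worst-case length is linear in $n$, and without the latter, it is $\Omega((n/\log n)^{2/3})$. No complexity-theoretic assumptions are used.

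**Keywords** Dependency rule · Rule length · Statistical significance · Fisher's exact test · $\chi^2$-measure · Lower bound

## 1 Introduction

Most algorithms for rule discovery examine short rules before long ones, and their cost grows quickly with the depth of the search. The easiest way to save time is to stop at a given length. Hämäläinen's Kingfisher algorithm [5] deliberately avoids this. Significance is not anti-monotonic, and a long rule may be highly significant although the short ones are not.

This argument leaves a quantitative question open. Suppose that the search has checked all rules of length at most $d$ and found nothing significant. How large must $d$ be before we can conclude that the data contains no strong dependency? If a small $d$ sufficed, Kingfisher could be given an effective stopping condition.

The familiar examples suggest a small answer. A parity relation stays hidden for at most about $\log_2 n$ levels in $n$ rows, and its leverage decreases exponentially with its length. In fact, exact independence can never hide a dependency for longer. On the other hand, the only obvious bound for insignificance is $n$.

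In this paper, we show that the answer is $\Theta(\sqrt n)$, when the leverage and the significance level are fixed. There are data sets where one rule has confidence $1$ and $\chi^2=n/3$, while no rule of length at most $0.8\sqrt n$ passes either test at level 0.05. Conversely, every rule of constant leverage forces a significant rule of length $\mathcal O(\sqrt n)$, however many attributes there are.

We also determine the effect of the threshold $\sigma$, in the following ranges. For the $\chi^2$-measure and $\sigma\le c_0\delta\sqrt n$, the bounds match up to absolute constants in $n$, $\sigma$ and the leverage $\delta\le c_0$. For Fisher's exact test, a fixed leverage and $\sigma\le n^{1/11}$, they match up to a factor $\mathcal O(\log n)$. Within these ranges, a search to depth $d$ in data with a rule of constant leverage is guaranteed a $\chi^2$-value of order $d^2/n$. For $-\ln p_F$, it is guaranteed only about $(d^2/n)^{3/5}$. The unusual exponent has an arithmetic origin: the worst case depends on how well the frequency of the consequent is approximated by fractions with small denominators.

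Section 2 defines the problem, and Sect. 3 reviews related research. The upper bounds are proved in Sect. 4, and the matching data sets are constructed in Sect. 5. Section 6 considers more restricted searches, and Sect. 7 concludes. Auxiliary lemmas are proved in Appendix A.

## 2 Problem statement

In this section, we define the rules, the significance requirements and the quantity to be bounded. The notations are collected in Table 1.

**Table 1** Basic notations

| Notation | Meaning |
|---|---|
| $A,B,C$ | Binary attributes |
| $X,Y,T,H,U$ | Attribute sets; $YT$ means $Y\cup T$ |
| $n$ | Number of rows |
| $P(Y)$ | Proportion of rows where all attributes of $Y$ are 1 |
| $Z(B)$ | The *zeros* of $B$, i.e., the rows where $B=0$ |
| $Z(Y)=\bigcup_{B\in Y}Z(B)$ | Rows excluded by $Y$ |
| $\delta$ | Minimum leverage of the hidden rule |
| $\sigma\ge1$ | Significance threshold |
| $L=\sqrt{\sigma n}$ | Deviation that guarantees significance |

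### 2.1 Dependency rules

As in [5], a rule has the form $Y\to A$ (*positive*) or $Y\to\neg A$ (*negative*), where $Y$ is a conjunction of positive attributes and $A\notin Y$ is any attribute. The *length* of the rule is $|Y|$. The *leverage* of $Y\to A=a$ is $P(Y,A=a)-P(Y)P(A=a)$.

Given a consequence $A=a$, let $G$ be the set of rows where it holds, and let $\alpha=|G|/n$. For a set $S$ of rows and a set $Y$ of attributes, we define

$$g(S)=\alpha|S|-|S\cap G|,\qquad W(Y)=g(Z(Y)).$$

Function $g$ is additive, $|g(S)|\le|S|$, and $W(Y)$ is $n$ times the leverage of $Y\to A=a$.

### 2.2 Statistical significance measures

Fisher's $p_F$ is the one-sided hypergeometric tail probability. The $\chi^2$-measure, without continuity correction, is

$$\chi^2(Y\to A=a)=\frac{W(Y)^2}{nP(Y)(1-P(Y))\,\alpha(1-\alpha)}.\tag{1}$$

**Definition 1** (*Significant rule*) A rule with positive leverage is $\chi^2$*-significant*, if $\chi^2\ge\sigma$, and $p_F$*-significant*, if $p_F\le e^{-\sigma}$.

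A fixed significance level means a fixed $\sigma\ge1$.

### 2.3 Search problem

We consider data sets which contain a rule of leverage at least $\delta$, and ask how long the shortest significant rule can be. This rule may have any consequent and either sign. It is always non-redundant in the sense of [5], because an equally good generalization would give a shorter significant rule. Its length therefore determines the level on which Kingfisher makes its first discovery.

## 3 Related research

Previous research on significant rules has concentrated on pruning bounds [5,6,14] and on statistical validity; see [7] for a survey. Optimal rule search is known to be NP-hard for several measures [13,14]. Some algorithms limit the rule length [16] or extend only significant rules [11], and their incompleteness is discussed in [5]. These results do not tell how long the shortest significant rule can be, and we know of no earlier tight bounds for it.

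The closest results concern exact frequencies. Calders and Goethals [1] showed that the frequencies of itemsets with more than about $\log_2n$ items can be derived from their subsets. Linial and Nisan [12] showed that the probabilities of intersections of about $\sqrt k$ out of $k$ events approximately determine the probability of their union. Even et al. [3] showed that $d$-wise independence determines the probability of any conjunction up to an error exponentially small in $d$. Insignificance is a much weaker assumption, since each absolute frequency may deviate by about $\sqrt n$.

We use three known tools: tail bounds for sampling without replacement [8], random bipartite expanders [9], and zero testing for sparse polynomials [2,15]. Sparse polynomials with few values have also been studied by Knop et al. [10].

## 4 Upper bounds for the rule length

In this section, $X\to A=a$ is a rule of leverage at least $\delta$. Thus $W(X)\ge\delta n$ and $P(X)\ge\delta$. All short rules that we find use only attributes from $X\cup\{A\}$.

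### 4.1 Required bounds

The first lemma collects the needed properties of the two measures.

**Lemma 1** *Let $A,B\notin Y$.*

*(a) If $W(Y)^2\ge\sigma|Z(Y)|>0$, then $Y\to A$ or $Y\to\neg A$ is significant with both measures.*

*(b) Let $\nu=|Z(B)|P(Y)$. If $\nu\ge8\sigma$ and $|Z(B)\setminus Z(Y)|\le\nu/2$, then $Y\to B$ is significant with both measures.*

*(c) Let $\mu=|Z(B)||Z(Y)|/n$. If $|Z(B)\cap Z(Y)|\ge s>\mu$ for an integer $s$, then $Y\to B$ has positive leverage, $\chi^2\ge(s-\mu)^2/\mu$ and $p_F\le(e\mu/s)^s$.*

*(d) Let $n$ be sufficiently large and $\sigma\le n^{1/10}$. If $P(Y),P(A)\in[\frac1{20},\frac{19}{20}]$ and $|W(Y)|\le L/100$, then neither $Y\to A$ nor $Y\to\neg A$ is significant with either measure.*

Both upper bounds are proved by contradiction. If no rule of length at most $D$ is significant, Lemma 1(a) gives

$$|W(Y)|\le\sqrt{\sigma|Z(Y)|}\quad\text{and}\quad|W(Y)|<L\qquad\text{for all }Y\subseteq X,\ |Y|\le D.\tag{2}$$

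Under the same assumption, few attributes of $X$ have many zeros.

**Lemma 2** *Let $z\ge8\sigma/\delta$ and $D\ge(2n/z)\ln(1/\delta)$. If no rule of length at most $D$ is significant with the chosen measure, then at most $(2n/z)\ln(1/\delta)$ attributes of $X$ have at least $z$ zeros.*

*Proof* Add these attributes one by one to an initially empty set $Y$. Since $P(Y)\ge\delta$, Lemma 1(b) shows that each of the first $\lfloor D\rfloor+1$ additions multiplies $P(Y)$ by at most $1-z/(2n)$. After $j$ such additions, $\delta\le e^{-jz/(2n)}$. □

The next lemma is a consequence of zero testing for sparse polynomials.

**Lemma 3** *Let $N(T)=b_0+\sum_{x\in Z(T)}b_x$ for $T\subseteq U$, with real coefficients. If $N$ takes at most $V$ values on the sets with $|T|\le V\log_2(n+1)$, then it takes no other value on any $T\subseteq U$.*

The case $V=1$ is the logarithmic bound for exact independence mentioned in Sect. 1.

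### 4.2 The $\chi^2$-measure

**Theorem 1** *Let $1\le\sigma\le\delta\sqrt n/100$. Every data set of $n$ rows with a rule of leverage at least $\delta$ has a $\chi^2$-significant rule of length at most*

$$D=15\sqrt{\sigma n/\delta}+17\sigma/\delta^2.$$

*Proof* Assume the opposite. The condition on $\sigma$ gives $L\le\delta n/100$. Let $z_0=\frac12\sqrt{n/\sigma}$. We call an attribute of $X$ *small*, if it has fewer than $z_0$ zeros, and denote the set of the other attributes of $X$ by $Y_0$.

*Step 1: The set $Y_0$ is short.* By Lemma 2, at most $(2n/z_0)\ln(1/\delta)$ attributes of $Y_0$ have at least $8\sigma/\delta$ zeros. Order the rest of $Y_0$ by increasing number of zeros. Let $B$ be one of them, with $z<8\sigma/\delta\le\sqrt n/2$ zeros.

Suppose that $s\ge z/2$ zeros of $B$ are zeros of earlier attributes. They are covered by a set $T$ of at most $s\le D$ earlier attributes. In Lemma 1(c), $\mu\le sz^2/n\le s/4$, and so

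$$\chi^2(T\to B)\ge\frac{sn}{4z^2}\ge\frac n{8z}\ge\frac{\delta n}{64\sigma}\ge\sigma.$$

This is impossible. Hence each of these attributes has at least $z_0/2$ new zeros, and there are at most $2n/z_0$ of them. Altogether,

$$|Y_0|\le4L(1+\ln(1/\delta))\le8L/\sqrt\delta.$$

*Step 2: The small attributes act additively.* If two small attributes had a common zero, Lemma 1(c) with $s=1$ and $\mu\le1/(4\sigma)$ would give a significant rule. Thus their zero sets are disjoint.

For a small $B$, let $z_B=|Z(B)|$, $S_B=Z(B)\setminus Z(Y_0)$ and $g_B=g(S_B)$. By (2),

$$\sum_Bg_B=W(X)-W(Y_0)\ge\delta n/2.$$

Call $B$ *useful*, if $g_B\ge\delta z_B/4>0$. Since $\sum_B z_B\le n$, the useful attributes contribute at least $\delta n/4$ to the sum. We divide them into two classes, according to whether $g_B\ge1/(2z_B)$ or not. One of the classes contributes at least $\delta n/8$.

*Step 3: The first class.* Here $g_B^2\ge\frac{\delta z_B}4\cdot\frac1{2z_B}=\delta/8$. If the class contributes at least $\delta n/8\ge2L$, then it has a subset $T$ of at most $7L/\sqrt\delta$ attributes with $W(Y_0T)-W(Y_0)\ge2L$. This contradicts (2).

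*Step 4: The second class.* Here the dependency is visible even without $Y_0$. The number

$$I=z_B\,g(S_B)-|S_B|\,g(Z(B))$$

is an integer, because the terms containing $\alpha$ cancel. If $I=0$, then $g(Z(B))=g_Bz_B/|S_B|\ge g_B$. If $I\ne0$, then $z_Bg_B<1/2$ implies $|S_B||g(Z(B))|>1/2$, and so $|g(Z(B))|>1/(2z_B)>g_B$. In both cases,

$$|g(Z(B))|\ge g_B\ge\delta z_B/4.$$

Suppose that this class contributes at least $\delta n/8$. Then it has a subclass where all $g(Z(B))$ have the same sign and their sum has absolute value at least $\delta n/16\ge L$. By (2), the subclass has more than $D$ members. Any set $T$ of $\lceil16\sigma/\delta^2\rceil$ of them satisfies

$$W(T)^2\ge\delta^2|Z(T)|^2/16\ge\sigma|Z(T)|>0.$$

Lemma 1(a) now gives a significant rule of length at most $D$. □

### 4.3 Fisher's exact test

With Fisher's test and a strict threshold, one common zero of two attributes is no longer significant. The small attributes may overlap, and a different argument is needed.

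**Theorem 2** *For every fixed $\delta>0$, there is a constant $c_1$ such that the following holds for all sufficiently large $n$ and $1\le\sigma\le n^{1/11}$. Every data set of $n$ rows with a rule of leverage at least $\delta$ has a $p_F$-significant rule of length at most*

$$c_1\sqrt{\sigma n}\,\min\{\sigma,\ \sigma^{1/3}(\ln n)^{2/3}\}.$$

*Proof* Let $Q=\max\{1,\lfloor(\sigma/\ln n)^{1/3}\rfloor\}$, and let $D$ be a sufficiently large constant times $L\sigma/Q^2$. This is of the claimed order, and $D\ge\sigma^{5/6}\sqrt n$. Assume that no rule of length at most $D$ is significant. The constants in this proof may depend on $\delta$.

*Step 1: The overlaps are small.* Let $Y_0$ consist of the attributes of $X$ with at least $\sqrt n/3$ zeros. By Lemma 2, $|Y_0|=\mathcal O(\sqrt n)$.

A zero of $B\in X\setminus Y_0$ is *shared*, if it is also a zero of another attribute of $X\setminus Y_0$, and *private* otherwise. Suppose that $B$ has at least $s=\lceil\sigma\rceil$ shared zeros. Then a set $T\subseteq X\setminus Y_0$ of at most $s$ other attributes covers $s$ of them. Lemma 1(c), with $\mu\le s/9$, gives $p_F(T\to B)\le(e/9)^s<e^{-\sigma}$. Hence every $B\in X\setminus Y_0$ has fewer than $\sigma$ shared zeros.

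*Step 2: Attributes with few zeros carry the dependency.* Let $z=32\sigma/\delta$. Let $U$ be the set of attributes of $X\setminus Y_0$ with at most $z$ zeros, and let $M=X\setminus(Y_0U)$. Each member of $M$ has at least $z/2$ private zeros, so $|M|\le\delta n/(16\sigma)$.

For $B\in M$, let $g_B=g(S_B)-\sigma$, where $S_B$ is the set of its private zeros outside $Z(Y_0)$. Adding $B$ to any set $Y$ with $Y_0\subseteq Y\subseteq X\setminus\{B\}$ changes $W$ by an amount in $[g_B,g_B+2\sigma]$. The values $g_B\ge1$ sum to less than $2L$, since otherwise at most $\lceil2L\rceil$ of these attributes would violate (2). Therefore,

$$W(X)-W(Y_0U)\le2L+(1+2\sigma)|M|\le\delta n/2,$$

and

$$W(Y_0U)-W(Y_0)\ge\delta n/2-L.\tag{3}$$

Let $\ell=\log_2(n+1)$ and $\eta=1/(4z\ell)$. The rest of the proof depends on the arithmetic of $\alpha$.

*Step 3: The frequency $\alpha$ is close to a simple fraction.* Suppose that $|q\alpha-u|\le\eta$ for some integers $u$ and $1\le q<Q$. For $T\subseteq U$, define the integer

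$$N(T)=u|Z(Y_0T)|-q|Z(Y_0T)\cap G|=qW(Y_0T)+(u-q\alpha)|Z(Y_0T)|.$$

Let $V=\lceil10qL\rceil$. Now $Q\ge2$, so $Q\ln n\le\sigma/Q^2$ and $|Y_0|+V\ell\le D$. For $|T|\le V\ell$, (2) gives

$$|N(T)-N(\emptyset)|\le2qL+\eta zV\ell=2qL+V/4.$$

This interval contains at most $V$ integers. By Lemma 3, the same bound holds for $T=U$. It follows that

$$W(Y_0U)-W(Y_0)\le V/q+\eta n\le11L+\delta n/128,$$

which contradicts (3).

*Step 4: Otherwise, short covers exist.* In the remaining case,

$$|g(S)|>\eta\quad\text{for every set }S\text{ of rows with }0<|S|<Q.\tag{4}$$

Let $t=\lceil33\sigma^2z/\eta^2\rceil$ and $E=6\sigma t=\mathcal O(\sigma^6\ell^2)$. Since $\sigma\le n^{1/11}$, we have $E=o(D)$ and $E\le n/Q$.

*Claim.* Let $T\subseteq U$. Let $S$ be either the set of all rows or $Z(H)$ for some $H\subseteq U\setminus T$. Then there is $T'\subseteq T$ with

$$S\cap Z(T')=S\cap Z(T)\quad\text{and}\quad|T'|\le|S\cap Z(T)|/Q+E.$$

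To prove the claim, take an inclusion-minimal $T'$ with the first property. The sets

$$O_B=(S\cap Z(B))\setminus Z(T'\setminus\{B\}),\qquad B\in T',$$

are non-empty and disjoint. At most $|S\cap Z(T)|/Q$ of them have at least $Q$ rows. Suppose that more than $E$ of them have fewer rows. By (4), for more than $3\sigma t$ attributes the values $g(O_B)$ have a common sign and absolute value above $\eta$.

Each such $B$ *names* some attributes. For every zero of $B$ in $Z(T'\setminus\{B\})$, it names one member of $T'\setminus\{B\}$ with that zero. If $S=Z(H)$, then for every row of $O_B$ it also names one member of $H$ with that zero. All these rows are shared zeros, so $B$ names fewer than $\sigma$ attributes.

The naming graph on these attributes has average degree below $2\sigma$. By Turán's theorem, there is a set $J$ of $t$ of them, none of which names another. Let $T_J\subseteq T'\setminus J$ and $H_J\subseteq H$ be the attributes named by members of $J$. If $S=Z(H)$, then

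$$\bigcup_{B\in J}O_B=(Z(J)\cap Z(H_J))\setminus Z(T_J),$$

and the $g$-value of this set is

$$W(JT_J)+W(H_JT_J)-W(JH_JT_J)-W(T_J).$$

If $S$ is the set of all rows, the union is $Z(J)\setminus Z(T_J)$, with $g$-value $W(JT_J)-W(T_J)$.

Each attribute set appearing here has at most $2\sigma t\le D$ members and excludes at most $2\sigma tz$ rows. The first inequality of (2) gives $t\eta\le4\sqrt{2\sigma^2tz}$, i.e., $t\le32\sigma^2z/\eta^2$. This contradicts the choice of $t$ and proves the claim.

*Step 5: A short rule.* Apply the claim to $T=U$ and the set of all rows. We get $U'\subseteq U$ with $Z(U')=Z(U)$ and $|U'|\le2n/Q$. Divide $U'$ into at most $\delta n/(8L)+1$ groups of at most $h=\lceil16L/(\delta Q)\rceil$ attributes, and add the groups to $Y_0$ one by one. By (3), some group $H$, with the union $T$ of the earlier groups, satisfies

$$W(Y_0TH)-W(Y_0T)\ge2L.$$

By Step 1, $|Z(H)\cap Z(T)|\le h\sigma$. Apply the claim again, now with $S=Z(H)$. The resulting $T'$ covers the same rows of $Z(H)$ as $T$, and so $W(Y_0T'H)-W(Y_0T')\ge2L$. However,

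$$|Y_0T'H|\le\mathcal O(\sqrt n)+h\sigma/Q+E+h\le D,$$

which contradicts (2). □

## 5 Worst-case data sets

In this section, we construct data sets that match Theorems 1 and 2. Since the search may choose any consequent, the auxiliary attributes must look independent of each other as well as of $A$. Throughout the section, $Y$ is a possibly empty subset of the attributes $B_1,\dots,B_k$, $y=|Y|$, and $W$ refers to the consequence $A=1$.

### 5.1 A basic example

Take $n=4k$ rows, with $k$ rows for each value combination of two attributes $A$ and $C$. Attribute $B_i$ has exactly two zeros: the $i$th row of type $C\neg A$ and the $i$th row of type $\neg CA$.

**Theorem 3** *In this data set, the rule $CB_1\cdots B_k\to A$ has confidence $1$, leverage $1/8$ and $\chi^2=n/3$. For sufficiently large $n$ and $1\le\sigma\le n^{1/10}$, no rule of length at most $\sqrt{\sigma n}/50$ is significant with either measure. In addition, all rules of length at most $0.8\sqrt n$ have $p_F>0.05$ and $\chi^2<3.84$.*

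*Proof* The long antecedent holds exactly on the rows of type $CA$, which gives the first statement.

Let $y=o(n)$. The set $Y$ is exactly independent of $A$ and of $C$. The rules $CY\to A$ and $AY\to C$ have leverage $y/(2n)$ and marginal frequencies tending to $1/2$. Lemma 1(d) applies to them, when $y\le L/50$. For $y\le0.8\sqrt n$, they have $\chi^2\le2.56+o(1)$ and, by the normal approximation, $p_F\ge1-\Phi(1.6)-o(1)>0.05$.

It remains to check the consequents $B_i$ and $\neg B_i$.

- Antecedent $Y$ has frequency $1-o(1)$ and contains both zeros of $B_i$.
- Antecedents $AY$ and $CY$ have frequency $1/2-o(1)$ and contain one zero.
- Antecedent $ACY$ has frequency $1/4$ and contains neither.

The smaller tail probabilities tend to $1$, $3/4$ and $9/16$, and the $\chi^2$-values to $0$, $0$ and $2/3$, respectively. □

Theorems 1–3 give the bound $\Theta(\sqrt n)$ for both measures, for all fixed $\sigma\ge1$ and $\delta\le1/8$.

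### 5.2 Blocks

In the basic example, each attribute adds $1/2$ to $W$. To hide a dependency for longer, we need finer increments.

Let $r\ge1$ be an integer and $q=4r$. A *block of type $t$*, $0\le t\le2r-1$, consists of $q$ rows, of which $2r+1$ have $A=1$, $2r-1$ have $C=1$, and $t$ have both. Its *excess* is $t-(4r^2-1)/q$. We use the three types in Table 2.

**Table 2** Block types

| Type $t$ | $r$ | $0$ | $2r-1$ |
|---|---|---|---|
| Excess | $1/q$ | $-(4r^2-1)/q$ | $(2r-1)^2/q$ |

**Observation 1** Let the data consist of blocks with total excess zero, and let each $Z(B_i)$ be a union of blocks. Then $Y$ is exactly independent of $A$ and of $C$. The rules $CY\to A$ and $AY\to C$ have the same leverage, and $W(CY)$ is the total excess of the blocks outside $Z(Y)$.

Indeed, the proportions of $A$ and $C$ are the same in every block. For either rule, a remaining block contributes $t$ observed and $(2r+1)(2r-1)/q$ expected occurrences.

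### 5.3 The $\chi^2$-measure

**Theorem 4** *There are absolute constants $c_0,c>0$ such that the following holds whenever $\delta\le c_0$ and $1\le\sigma\le c_0\delta\sqrt n$. Some data set with between $n/2$ and $n$ rows has a rule of leverage at least $\delta$, but no $\chi^2$-significant rule of length at most $c(\sqrt{\sigma n/\delta}+\sigma/\delta^2)$.*

*Proof* It suffices to reach a constant fraction of the larger term. We denote the number of rows by $n'$.

*Case $\sigma>n\delta^3$.* Here $\sigma/\delta^2$ is the larger term. Let $k=\lfloor n/4\rfloor$ and $n'=4k$. Take $k$ pairs of rows, each with one $A$-row and one $\neg A$-row, and let $Z(B_i)$ be the $i$th pair. Of the other $2k$ rows, let $k+b$ have $A=1$, where $b=\lceil2\delta n'\rceil\le3\delta n'$. Then $W(Y)=2yb/n'$, and $B_1\cdots B_k\to A$ has leverage $b/(2n')\ge\delta$.

Let $y\le\sigma/(200\delta^2)$, so that $y\le c_0^2n/200$. By (1), $\chi^2(Y\to A)\le180\delta^2y<\sigma$. For the consequent $B_i$, antecedent $Y$ gives $\chi^2=\mathcal O(y/n)$. Antecedent $AY$ contains one of the two zeros and has frequency $1/2+\mathcal O(c_0)$, which gives $\chi^2=\mathcal O(c_0^2)$. Both values are below 1.

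*Case $\sigma\le n\delta^3$.* Let $r=\lfloor1/(5\sqrt\delta)\rfloor$. Then $q^3\le\delta^{-3/2}\le\sqrt{n/\sigma}$. Take $b$ blocks of type $0$ and $k=(4r^2-1)b$ blocks of type $r$, where $b$ is maximal subject to $n'=16r^3b\le n$. The total excess is zero. Let $Z(B_i)$ be the $i$th block of type $r$. By Observation 1, the rule $CB_1\cdots B_k\to\neg A$ has leverage $k/(qn')\ge3/(64r^2)\ge\delta$.

Let $y\le\varepsilon q\sqrt{\sigma n}$ for a small constant $\varepsilon$. The proportion $\varphi=yq/n'$ of excluded rows satisfies $q\varphi\le2\varepsilon$. For the consequents $A$ and $C$, Observation 1 gives $\chi^2=\mathcal O(y^2/(q^2n))=\mathcal O(\varepsilon^2\sigma)$.

For the consequent $B_i$, antecedent $Y$ gives $\chi^2=\mathcal O(q\varphi)$. Antecedents $AY$, $CY$ and $ACY$ have frequencies bounded away from 0 and 1. Their frequencies inside $Z(B_i)$ differ from their overall frequencies by at most $\varphi+q^{-2}$, because $P(AC)=1/4-q^{-2}$. Hence they give $\chi^2=\mathcal O(q(\varphi+q^{-2})^2)$. All these values are below $\sigma$, when $\varepsilon$ and $c_0$ are small enough. □

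### 5.4 Fisher's exact test

For Fisher's test, each attribute gets one private block with a large negative excess. This is cancelled by many shared blocks with a tiny positive excess. The cancellation lasts as long as the selected attributes use mostly different shared blocks, which a standard expander guarantees.

**Lemma 4** *Let $k,K\ge3$ and $\Delta,d\ge1$ be integers with $(\Delta^2d/k)^K\le k^{-2}$. There are sets $\Gamma_1,\dots,\Gamma_k\subseteq\{1,\dots,k\}$ of size at most $\Delta$ such that the union of any $y\le d$ of them has at least $(\Delta-K)y$ elements.*

**Theorem 5** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and $1\le\sigma\le n^{1/11}$. Some data set with between $n/2$ and $n$ rows has a rule of leverage at least $1/32$, but no $p_F$-significant rule of length at most*

$$c\sqrt{\sigma n}\,(1+\sigma/\ln n)^{1/3}.$$

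*Proof* For $\sigma<17\ln n$, this follows from Theorem 3. Otherwise, let $r=\lfloor(\sigma/(17\ln n))^{1/3}\rfloor$ and $\Delta=4r^2-1$. Take

- $k=(2r-1)^2j$ *private* blocks of type $0$,
- $k$ *shared* blocks of type $r$, and
- $b=(4r^2-2)j$ further blocks of type $2r-1$,

where $j$ is maximal subject to the number of rows being at most $n$. The total excess is zero. Since $b\le2k$, there are at most $4kq$ rows.

Let $d=\lfloor\varepsilon r\sqrt{\sigma n}\rfloor$ for a small constant $\varepsilon$. Then $\Delta^2d/k=\mathcal O(\sigma^{5/2}/\sqrt n)\le n^{-1/4}$, and Lemma 4 applies with $K=8$. Let $Z(B_i)$ consist of the $i$th private block and the shared blocks indexed by $\Gamma_i$.

The antecedent $CB_1\cdots B_k$ excludes all blocks with negative excess and none of the $b$ further blocks. Its leverage for $A$ is at least

$$\frac{b(2r-1)^2/q}{4kq}=\frac{4r^2-2}{64r^2}\ge\frac1{32}.$$

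Each $B_i$ has at most $q(\Delta+1)=16r^3$ zeros. Thus every rule with consequent $B_i$ or $\neg B_i$ has $p_F\ge n^{-16r^3}>e^{-\sigma}$.

Finally, let $y\le d$. By Observation 1, only antecedents $CY$ and $AY$ can depend on $A$ and $C$, respectively, and

$$0\le W(CY)=\frac1q\Big(\Delta y-\Big|\bigcup_{B_i\in Y}\Gamma_i\Big|\Big)\le\frac{8y}q\le2\varepsilon\sqrt{\sigma n}.$$

Moreover, $|Z(Y)|\le d\sigma=o(n)$, so the marginal frequencies lie in $[\frac15,\frac45]$. By Lemma 1(d), none of these rules is significant. □

The bounds of Theorems 2 and 5 differ by a factor $\mathcal O(\log n)$.

## 6 Restricted searches

Kingfisher differs from most of its predecessors in allowing both negative rules and arbitrary consequents. Although these features enlarge the search space, each of them reduces the worst-case depth of the first discovery polynomially (Table 3).

**Table 3** Worst-case length of the shortest significant rule, for fixed $\sigma\ge1$ and $\delta\le1/16$

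| Rules searched | Lower bound | Upper bound |
|---|---|---|
| Positive rules, any consequent | $\Omega(n)$ | $n$ |
| Both signs, fixed consequent attribute | $\Omega((n/\log n)^{2/3})$ | $\mathcal O(n^{3/4})$ |
| Both signs, any consequent | $\Omega(\sqrt n)$ | $\mathcal O(\sqrt n)$ |

**Theorem 6** *Fix $\sigma\ge1$ and $0<\delta\le1/16$, and assume that the searched class contains a rule of leverage at least $\delta$. Then the bounds in Table 3 hold for both measures, as $n\to\infty$. The lower bounds are attained by data sets with between $n/2$ and $n$ rows.*

*Proof* The last line follows from Theorems 1–3.

*Positive rules.* Any antecedent has a subset of at most $n$ attributes which excludes the same rows. With Lemma 1(a), this gives the upper bound.

For the lower bound, modify the basic example. Take $j$ rows of each of the types $CA$ and $\neg C\neg A$, and $k=3j$ rows of each of the other two types. Then $W(CY)=y/2-j$, and $CB_1\cdots B_k\to A$ has leverage $1/16$. For $y\le2j$, the only positive rules with positive leverage are $ACY\to B_i$. Their $p_F$ tends to $49/64$ and their $\chi^2$ to $2/7$.

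*Fixed consequent, upper bound.* Collect attributes of $X$ into $Y_0$ as long as one of them excludes at least $n^{1/4}$ new rows. Then $|Y_0|\le n^{3/4}$. At most $n$ further attributes are needed to exclude all of $Z(X)$. Add them in groups of $h=\lceil8L/\delta\rceil$.

Unless $|W(Y_0)|\ge L$ already, some group $H$ increases $W$ by at least $2L$. This group has at most $hn^{1/4}$ zeros outside $Z(Y_0)$. For each of them that is covered by an earlier group, keep one covering attribute. The resulting set $T$ satisfies $W(Y_0TH)-W(Y_0T)\ge2L$ and $|Y_0TH|=\mathcal O(n^{3/4})$. Lemma 1(a) applies to one of these two antecedents.

*Fixed consequent, lower bound.* Let $d=\lfloor\varepsilon(n/\log_2 n)^{2/3}\rfloor$, $\Delta=\lfloor\sqrt{n/(20d)}\rfloor$ and $\alpha=\Delta/(2\Delta+1)$. Let $k$ be the largest multiple of $(\Delta+1)(2\Delta+1)$ not exceeding $n/5$. The data consists of

- $k$ single rows with $A=0$,
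- $k$ pairs, each with one $A$-row and one $\neg A$-row,
- $k$ common rows, exactly $\alpha k$ of which have $A=1$, and
- $k(\Delta-1)/(\Delta+1)$ further rows with $A=1$.

Then $P(A)=\alpha$. Since $\Delta^2d/k\le1/2$, Lemma 4 applies with $K=\lceil2\log_2n\rceil$. Let $Z(B_i)$ consist of the $i$th single row, the pairs indexed by $\Gamma_i$, and all common rows. Now

$$W(Y)=\frac1{2\Delta+1}\Big(\Delta y-\Big|\bigcup_{B_i\in Y}\Gamma_i\Big|\Big).$$

For $y=k$, the leverage is at least $(\Delta-1)/(5(2\Delta+1))\ge1/16$. For $1\le y\le d$, we have $0\le W(Y)\le Kd/(2\Delta+1)=\mathcal O(\varepsilon^{3/2}\sqrt n)$ and $P(Y)\in[\frac16,\frac45]$. Lemma 1(d) completes the proof. □

## 7 Conclusions and future research

We have analyzed how far a search for dependency rules must proceed before a strong dependency leaves any significant trace. At a fixed significance level and leverage, the answer is $\Theta(\sqrt n)$. Thus Kingfisher cannot be given a length limit of smaller order without sometimes returning nothing on data that contains a rule with $\chi^2=n/3$. On the other hand, an unsuccessful search to the depths in Theorems 1 and 2 certifies that no rule of any length has leverage $\delta$.

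The upper bounds guarantee some significant rule, which need not be the best one. The lower bounds are worst-case results and use attributes that are 1 on most rows. They do not predict the behaviour on sparse data.

Three questions remain open. For Fisher's test, our bounds differ by a logarithmic factor, and we have not determined their dependence on a decreasing $\delta$. For both measures, the answer is unknown for thresholds beyond the stated ranges. Finally, for a fixed consequent, we know only that the exponent lies between $2/3$ and $3/4$.

## Appendix A: Proofs of the auxiliary lemmas

*Proof of Lemma 1* The Hoeffding and Chernoff bounds hold for the hypergeometric distribution [8].

(a) The denominator of (1) is at most $|Z(Y)|$. Viewing $Z(Y)$ as the sample, Hoeffding's bound gives $p_F\le\exp(-2W(Y)^2/|Z(Y)|)$ for the rule with positive leverage.

(b) The leverage of $Y\to B$ is $(\nu-|Z(B)\setminus Z(Y)|)/n$, and the denominator of (1) is at most $\nu$. Hence $\chi^2\ge\nu/4$. The Chernoff bound for the lower tail gives $p_F\le e^{-\nu/8}$.

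(c) The leverage is $(|Z(B)\cap Z(Y)|-\mu)/n$, and the denominator of (1) is at most $\mu$. A union bound gives

$$p_F\le\binom{|Z(B)|}s\Big(\frac{|Z(Y)|}n\Big)^s\le\Big(\frac{e\mu}s\Big)^s.$$

(d) The denominator $v$ of (1) is at least $n/500$, so $\chi^2\le\sigma/20$. By Stirling's formula, the hypergeometric probabilities within $n^{0.6}$ of the mean are uniformly $1+o(1)$ times the normal density with variance $v$ (cf. [4, Ch. VII]). Since $|W(Y)|\le n^{0.55}$, summation gives $p_F\ge(1-o(1))(1-\Phi(\sqrt\sigma/4))$. The function $e^\sigma(1-\Phi(\sqrt\sigma/4))$ exceeds $1.05$ at $\sigma=1$ and is increasing for $\sigma\ge1$. □

*Proof of Lemma 3* We first recall the following fact [2,15]. A non-zero multilinear polynomial with at most $s$ monomials is non-zero at some 0/1 point with at most $\log_2s$ zero coordinates. To see this, write it as $f_0+\xi f_1$ for a variable $\xi$ and use induction. If $f_0+f_1\ne0$, set $\xi=1$. Otherwise $f_0=-f_1$ is non-zero and has at most $s/2$ monomials, and we set $\xi=0$.

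Encode $T$ by $\xi_B=0$ for $B\in T$ and $\xi_B=1$ otherwise. The indicator of $x\in Z(T)$ is $1-\prod_{B\in U:\,x\in Z(B)}\xi_B$. Thus $N-v$ has at most $n+1$ monomials for any constant $v$. Multiply these polynomials over the at most $V$ observed values $v$, and reduce by $\xi_B^2=\xi_B$. The product has at most $(n+1)^V$ monomials and vanishes whenever $|T|\le V\log_2(n+1)$. By the fact above, it vanishes identically. □

*Proof of Lemma 4* Form each $\Gamma_i$ by $\Delta$ independent uniform draws. For $y\le d$ given sets, each draw repeats an earlier one with conditional probability at most $\Delta y/k$. The probability of at least $Ky$ repetitions is therefore at most

$$\binom{\Delta y}{Ky}\Big(\frac{\Delta y}k\Big)^{Ky}\le\Big(\frac{e\Delta^2y}{Kk}\Big)^{Ky}\le k^{-2y}.$$

There are at most $k^y$ choices of the sets, and $\sum_{y\ge1}k^{-y}<1$. □
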